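\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{procedure}{Procedure}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Eq}{\mathsf E_q}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\pre}{\mathrm{pre}}

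\title{Simultaneous Confidence Sets for Panel Treatment Effects under Unknown Interference, with Few or Many Donors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei (2026) partially identifies a panel treatment effect when the policy may also move the comparison units. That paper proves coverage for one compatible value and one specification at a time, in a fixed panel, under error-bound and variance conditions. I construct confidence sets that asymptotically cover the whole identified set for all validity envelopes and all spillover restrictions at once. In a fixed panel only the original sampling assumption is needed. Coverage also holds when the number $J$ of independently sampled donors grows, under conditions on moments, variance estimates, and panel length. For that regime I determine how precise inference can be. Suppose errors are Gaussian with comparable variances and average donor standard error $\sigma$, the treated means are known, donors have equal weight, and there are $J^{o(1)}$ periods. Under a gross spillover budget that is not too small, the smallest average violation of the model that can be uniformly detected is $(2\beta+o(1))\sigma/\sqrt{\log J}$, where $\beta\approx0.2802$ is Bernstein's constant. The simultaneous sets come arbitrarily close to this bound, and no valid test of even a single candidate improves on it. The rate extends to all restrictions preserved by mean-preserving contractions of the spillovers, while some polyhedral restrictions force the order $\sigma$. The new sets require nonconvex optimization.
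\end{abstract}

\section{Introduction}

A state law that drives residents away changes outcomes in the states that receive them. Those states are also the ones from which a counterfactual would be built. Wei (2026) studies this problem for the Legal Arizona Workers Act without modeling where the spillovers go. The model has two inputs. An envelope $L$ limits how much worse any convex combination of donors can track the treated unit after the policy date than before it. An admissible rule $\Omega$ restricts the treatment effect and the spillovers, for example through a budget on total absolute spillovers. Each pair $(L,\Omega)$ gives a sharp identified set.

The main inference result of that paper, its Theorem 4.1, says that a bootstrap test falsely excludes any one compatible value with asymptotic probability at most $\alpha$. It has three limitations. First, it covers neither the identified set nor the path of sets over $(L,\Omega)$, although the application reports 27 specifications. Second, it needs a uniform feasibility error bound and lower bounds on the variances of dual certificates. Third, the panel is fixed, so the theory does not say how the errors of many separately estimated donors accumulate. The application has 46 donors.

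This paper removes the three limitations with a different procedure, and finds the best possible precision when donors are many. Theorem~\ref{thm:main} gives a single event, of asymptotic probability at least $1-\alpha$, on which every identified set is covered. No condition is placed on the geometry of the candidate systems. In a fixed panel, coverage of a reported list of specifications is asymptotically exact wherever their endpoints are smooth and have variances above a chosen floor.

The main contribution concerns many independently sampled donors. I measure precision by the average violation of the comparison inequalities that a retained candidate can have. The table gives the worst-case violation in a benchmark case: Gaussian errors, known treated means, $J$ equally weighted donors with a common covariance matrix, and $J^{o(1)}$ periods. Here $\sigma$ is the largest standard error of a donor contrast used by the model.

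\begin{center}\small
\begin{tabular}{lll}
\hline
Admissible rule & Attained, simultaneously & Lower bound, one candidate\\
\hline
Arbitrary & $8\sigma$ & $\sigma/16$ for some polyhedron, $L=0$\\
Dispersion rule & $(4\beta+\epsilon)\sigma/\sqrt{\log J}$ & as in the next row\\
Gross budget & $(2\beta+\epsilon)\sigma/\sqrt{\log J}$ & $(2\beta-\epsilon)\sigma/\sqrt{\log J}$\\
\hline
\end{tabular}
\end{center}

\noindent A dispersion rule is one that remains satisfied when spillovers are made less unequal without changing their mean. Gross budgets are an example. The last lower bound applies to every $L$ and every budget of larger order than $\sigma/\sqrt{\log J}$. For such budgets, simultaneous coverage therefore costs nothing in the minimax sense, even in the constant. By contrast, the original test can retain candidates whose violation is any fixed multiple of $\sigma$ (Proposition~\ref{prop:wei}).

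Two facts produce the gain. Under a dispersion rule, compatibility is stable in a weak metric on the distribution of means across donors, so individual donors need not be estimated well. In that metric the distribution can be estimated to better than one standard error by deconvolution. The upper bounds do not need Gaussian errors or bounded means, and they allow any serial dependence within a donor that leaves its covariance nonsingular.

Section~\ref{sec:setup} recalls the model and Section~\ref{sec:id} proves the stability result. Section~\ref{sec:inf} contains the procedures, the main theorem, and the lower bounds. Section~\ref{sec:app} specializes them to the rule used for the Arizona law. Proofs are in the appendix.

\subsection{Related Literature}

The model and its finite representation are due to Wei (2026), whose test specializes that of Goff and Mbakop (2025). Cox, Shi, and Shimizu (2025) test linear systems with estimated coefficients under a stable rank condition. Bai et al.\ (2026) allow growing dimension by splitting the sample. Budanova and Mbakop (2026) obtain uniform validity under standard sampling conditions when the nuisance variables have known bounds, also at the price of nonconvex programs. Validity without an error bound is thus not new by itself. These papers treat one system or program at a time. I am not aware of earlier matching upper and lower bounds on precision in this model, for either candidatewise or simultaneous inference.

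Projecting a confidence region is a standard route to simultaneous coverage. Chernozhukov, Hong, and Tamer (2007) study coverage of identified sets, and Masten and Poirier (2020) study bands over sensitivity parameters. My region for fixed panels adapts the efficient projection idea of Chaudhuri and Zivot (2011) so that it reproduces the sup-$t$ band (Montiel Olea and Plagborg-M{\o}ller, 2019). That part uses familiar tools.

With $L=0$ and a gross budget, compatibility is a hypothesis about the $\ell_1$ norm of a mean vector. Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011) analyze such functionals by approximating $|x|$ and dualizing the approximation problem to obtain priors. I follow this strategy, with band-limited functions in place of polynomials. Cai and Low obtain the rate $\sigma/\sqrt{\log J}$ for unbounded means, and a sharp constant involving $\beta$ for bounded means. Kania et al.\ (2025) study the corresponding tests. The present problem adds estimated coefficients, nuisance parameters, non-Gaussian errors, and a class of restrictions much larger than norm balls. The estimator integrates a deconvolution kernel (Stefanski and Carroll, 1990). Its target is the support function of a lift zonoid, whose link to convex order is due to Koshevoy and Mosler (1998). The lower bound for arbitrary rules uses the random coding argument of Wyner (1975).

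\section{Setup and Notation}\label{sec:setup}

Unit $1$ is treated, and units $k=2,\dots,K$ are the $J=K-1$ donors. There are $T_0\ge2$ pre-treatment periods and one post-treatment target $T$. Let $d=T_0+1$, and collect the population means of unit $k$ in
$\mu_k=(\mu^k_1,\dots,\mu^k_{T_0},\mu^k_T)^\top\in\R^d$. Write $\mu=(\mu_1,\dots,\mu_K)$, and let $m$ denote a generic value of $\mu$. Other estimated inputs of the admissible rule may be appended to $\mu$, and inputs that are known may be held fixed.

The treatment effect is $\tau$, the spillovers are $s\in\R^J$, and $x=\tau\one-s$ is the vector of relative effects. Comparison validity with envelope $L\ge0$ is a condition on every convex donor weight. It says that the weight's post-treatment gap without the policy is at most $L$ times its average absolute pre-treatment gap, with gaps measured in changes.

For $v=(v_2,\dots,v_{T_0})$ define $a(v)\in\R^d$ by
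\[
a(v)^\top\mu_k=(\mu^k_T-\mu^k_{T_0})-\sum_{t=2}^{T_0}v_t(\mu^k_t-\mu^k_{t-1}).
\]
Set
\[
\cA_L=\{a(v):\|v\|_\infty\le L/(T_0-1)\},\qquad z_k(a;\mu)=a^\top(\mu_1-\mu_k).
\]
Wei (2026, Lemma 3.1) shows that comparison validity holds if and only if
\begin{equation}\label{eq:rows}
z(a^-;\mu)\le x\le z(a^+;\mu)\quad\text{for some }a^-,a^+\in\cA_L .
\end{equation}
By Proposition 3.1 of that paper, the sharp identified set under the further restriction $(\tau,s)\in\Omega\subset\R^K$ is
\[
\Theta(\mu;L,\Omega)=\{\tau:\ (\tau,\tau\one-x)\in\Omega\text{ for some $x$ satisfying \eqref{eq:rows}}\}.
\]
A \emph{rule} is any map $m\mapsto\Omega(m)\subset\R^K$, and $\Theta(m;L,\Omega)$ then means $\Theta(m;L,\Omega(m))$. Rules need not be polyhedral, and identified sets may be empty.

\medskip\noindent\textbf{Notation.} Fix donor weights $q_k>0$ that sum to one, such as population shares. For $x\in\R^J$ write $\Eq x=\sum_{k\ge2}q_kx_k$, with functions applied coordinatewise. The effective number of donors is $N=1/\sum_kq_k^2\le J$. The last coordinate vector of $\R^d$ is $e_T$. The length of an interval $I$ is $|I|$. The Fourier transform is $\cF f(t)=\int e^{-itx}f(x)\,dx$. Bernstein's constant is
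\[
\beta=\inf\Big\{\sup_{x\in\R}\big||x|-g(x)\big|:\ g\text{ real entire of exponential type at most }1\Big\}.
\]
Its value is $0.2801\ldots$ (Varga and Carpenter, 1985; see Lubinsky, 2007, for this formulation).

\section{Identification}\label{sec:id}

\subsection{Distance to Compatibility}

For a set $\Omega$, define
\begin{equation}\label{eq:D}
D(\tau;\mu,L,\Omega)=\inf\ \Eq\big[(z(a^-;\mu)-x)_++(x-z(a^+;\mu))_+\big],
\end{equation}
where the infimum is over $a^\pm\in\cA_L$ and $x$ with $(\tau,\tau\one-x)\in\Omega$. This is the smallest average amount by which the rows in \eqref{eq:rows} must be relaxed to accommodate $\tau$. It is measured in outcome units. For closed $\Omega$ it vanishes exactly on the identified set. Wei (2026) describes power through the largest standardized row violation, and $D$ is an average counterpart of that score. Section~\ref{sec:app} converts $D$ into distance from the identified set.

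\subsection{Dispersion Rules}

Write $s'\preceq s$ if $\Eq s'=\Eq s$ and $\Eq(s'-c)_+\le\Eq(s-c)_+$ for all $c\in\R$. This is the convex order of the $q$-weighted distributions. It is equivalent to $\Eq\phi(s')\le\Eq\phi(s)$ for every convex $\phi$.

\begin{definition}[Dispersion sets and gross budgets]
A set $\Omega\subset\R^K$ is a \emph{dispersion set} if $(\tau,s)\in\Omega$ and $s'\preceq s$ imply $(\tau,s')\in\Omega$. It is a \emph{gross budget} if $\Omega=\{(\tau,s):\Eq|s|\le B(\tau)\}$ for some function $B$. When $B$ is constant, write $\Omega_B$.
\end{definition}

Dispersion sets include gross budgets, bands for the net spillover $\Eq s$, common sign or magnitude bounds, and bounds on $\Eq\phi(s)$ for convex $\phi$. They are closed under unions and intersections. With equal weights they include every convex restriction that is invariant to relabeling the donors, because $s'\preceq s$ then means that $s'$ is an average of permutations of $s$ (Marshall, Olkin, and Arnold, 2011). Such restrictions are natural when nothing is known about which donors are affected.

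Define the stop-loss transform of the donor means by
\[
G_\mu(a,c)=\sum_{k\ge2}q_k(a^\top\mu_k-c)_+,\qquad a\in\R^d,\ c\in\R.
\]
For a norm $r$ on $\R^d$, write
\begin{equation}\label{eq:rL}
r_L=\max_{a\in\cA_L}r(a),\qquad r_L^\pre=\max_{a\in\cA_L}r(a-a(0)).
\end{equation}
Since $a(v)-a(0)=\{a(v)-a(-v)\}/2$, we have $r_L^\pre\le r_L$.

\begin{proposition}[Stability of compatibility]\label{prop:stab}
Suppose $m_1=\mu_1$ and $|G_m(a,c)-G_\mu(a,c)|\le r(a)$ for all $(a,c)$, where $r$ is a norm. Let $\Omega\subset\R^K$ and $\tau\in\Theta(m;L,\Omega)$.
\begin{enumerate}
\item If $\Omega$ is a dispersion set, then $D(\tau;\mu,L,\Omega)\le2r_L+2r_L^\pre$.
\item If $\Omega$ is a gross budget, then $D(\tau;\mu,L,\Omega)\le2r_L$.
\end{enumerate}
\end{proposition}

\begin{proof}See Appendix~\ref{app:id}.\end{proof}

The hypothesis does not require any $m_k$ with $k\ge2$ to be close to $\mu_k$. The conclusion involves no condition number of the linear system.

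\section{Inference}\label{sec:inf}

\subsection{Sampling Conditions}

Designs are indexed by $n$. The data have law $P$ in a class $\mathcal P_n$, and $\hat\mu$ estimates $\mu=\mu(P)$. Limits and stochastic orders are uniform over $\mathcal P_n$ unless $P$ is said to be fixed. Either of the next two assumptions is enough for coverage.

\begin{assumption}[Fixed panel]\label{ass:F}
The dimension of $\mu$ is fixed. The bounded-Lipschitz distance between the law of $\sqrt n(\hat\mu-\mu)$ and $\mathcal N(0,\Sigma(P))$ tends to zero, where $\Sigma(P)$ is bounded and may be singular. A positive semidefinite estimator satisfies $\hat\Sigma-\Sigma(P)=o_p(1)$.
\end{assumption}

This follows from Assumption 4.1 of Wei (2026), with $\hat\Sigma$ the bootstrap covariance. No part of Assumption 4.2 of that paper is used below.

\begin{assumption}[Many donors]\label{ass:M}
The quantities $K,T_0,q$ may depend on $n$, and $N\to\infty$. For $k\ge2$, $\hat\mu_k=\mu_k+\xi_k+R_k$. The $\xi_k$ are independent, and each is a finite sum $\sum_i\xi_{ki}$ of independent centered vectors, with positive definite covariance $V_k$. Put
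\[
\sigma_k(a)=(a^\top V_ka)^{1/2},\qquad\sigma(a)=\sum_{k\ge2}q_k\sigma_k(a).
\]
\begin{enumerate}
\item For all $k,a$, $\sum_i\EE|a^\top\xi_{ki}|^3\le\delta_n\sigma_k(a)^3$, where $\delta_n(\log N)^{3/2}\to0$. The remainders satisfy $\sup_{a\ne0}\sum_kq_k|a^\top R_k|/\sigma(a)=O_p(N^{-1/2})$.
\item There are positive definite estimators $(\hat V_k)_k$, independent of $(\xi_k)_k$. With $\hat\sigma_k(a)=(a^\top\hat V_ka)^{1/2}$, they satisfy $\max_k\sup_{a\neq0}|\hat\sigma_k(a)/\sigma_k(a)-1|\le\epsilon_n$ with probability tending to one, where $\epsilon_n\log N\to0$.
\item For all donors $j,k$ and all $a$, $\sigma_k(a)\le\lambda_n\sigma_j(a)$. For some $\gamma\in(0,1)$, $\lambda_n^4d^2\log K=O(N^\gamma)$.
\end{enumerate}
\end{assumption}

Let $\hat\sigma(a)=\sum_kq_k\hat\sigma_k(a)$. Both $\sigma$ and $\hat\sigma$ are norms, so \eqref{eq:rL} defines $\sigma_L$, $\sigma_L^\pre$, and their estimates. By (ii), $\hat\sigma(a)/\sigma(a)\to1$ in probability, uniformly in $a$. The remainder $R_k$ leaves room for linearized statistics such as weighted ratios.

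\begin{remark}[Primitive conditions]
Suppose donor $k$ has $n_k$ i.i.d.\ cluster vectors $W_{ki}$ with mean $\mu_k$ and covariance $\Sigma_k$, and $\|\Sigma_k^{-1/2}(W_{ki}-\mu_k)\|\le H$. Hold out a fraction $1/\log N$ of the clusters, and estimate $\Sigma_k$ by averaging $(W-W')(W-W')^\top/2$ over disjoint held-out pairs. Let $\hat\mu_k$ be the mean of the others. This raises variances by the factor $1+o(1)$ only. We may take $R_k=0$ and $\delta_n=O(H/\min_k\sqrt{n_k})$. By the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), an average over $n'$ pairs has relative error above $\epsilon\in(0,1)$ with probability at most $2d\exp\{-\epsilon^2n'/(6H^2)\}$. Hence (i) and (ii) hold if
\[
H^2\log(Kd)(\log N)^3=o\big(\min\nolimits_kn_k\big).
\]
Donors may therefore far outnumber the observations per donor.
\end{remark}

\subsection{Confidence Regions and Their Projections}

Fix $\alpha\in(0,1/2)$. Each procedure builds one region $\cR$ for $\mu$ and reports
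\begin{equation}\label{eq:C}
\cC(L,\Omega)=\bigcup_{m\in\cR}\Theta(m;L,\Omega).
\end{equation}

\begin{procedure}[Fixed panel]\label{proc:F}
Choose $s_0>0$ and a finite list of specifications at which precision matters most. Let $U_j(m)$ run through $\sup\Theta(m;L,\Omega)$ and $-\inf\Theta(m;L,\Omega)$ over this list.
\begin{enumerate}[label=\arabic*.]
\item Set $g_j(m)=\nabla U_j(m)/\|\nabla U_j(m)\|$ where the gradient exists and is nonzero, and $g_j(m)=0$ elsewhere. Set $\hat s_j(m)=\max\{s_0,(g_j(m)^\top\hat\Sigma g_j(m))^{1/2}\}$.
\item Draw $Z\sim\mathcal N(0,\hat\Sigma)$. Let $\hat c(m)$ be the larger of the $(1-\alpha)$-quantiles of $\max_jg_j(m)^\top Z/\hat s_j(m)$ and of $\mathcal N(0,1)$.
\item Let $\cR$ contain the $m$ for which $\sqrt n\|m-\hat\mu\|\le\log n$ and $\sqrt n\,g_j(m)^\top(m-\hat\mu)\le\hat c(m)\hat s_j(m)$ for all $j$.
\end{enumerate}
\end{procedure}

For many donors, call $\kappa$ a \emph{kernel} if it is a real even Schwartz function, $\int\kappa=1$, and $\cF\kappa$ is supported in $[-1,1]$. Let
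\[
\beta_\kappa=\sup_x\Big||x|-\int|x-y|\kappa(y)\,dy\Big|.
\]
Lemma~\ref{lem:bern} shows that $\beta_\kappa$ can be made arbitrarily close to $\beta$.

\begin{procedure}[Many donors]\label{proc:M}
Fix a kernel $\kappa$, a number $b>\beta_\kappa$, and $\vartheta\in(0,1-\gamma)$. Set $\Lambda=\sqrt{\vartheta\log N}$.
\begin{enumerate}[label=\arabic*.]
\item Take any base region $\cR^0$ with $\PP\{\mu\in\cR^0\}\ge1-\alpha-o(1)$. It may constrain the treated unit alone.
\item Compute
\[
\tilde\kappa(y)=\frac1{2\pi}\int e^{ity+t^2/2}\,\cF\kappa(t/\Lambda)\,dt,\qquad\psi(x)=\int(x-y)_+\tilde\kappa(y)\,dy,
\]
\[
\hat G(a,c)=\sum_{k\ge2}q_k\hat\sigma_k(a)\,\psi\!\left(\frac{a^\top\hat\mu_k-c}{\hat\sigma_k(a)}\right).
\]
\item Let $\cR$ contain the $m\in\cR^0$ such that, for all $a\ne0$ and all $c$,
\begin{equation}\label{eq:R}
\sum_{k\ge2}q_k|a^\top(m_k-\hat\mu_k)|\le2\hat\sigma(a),\qquad|G_m(a,c)-\hat G(a,c)|\le\frac{b\,\hat\sigma(a)}{2\Lambda}.
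\end{equation}
\end{enumerate}
\end{procedure}

The treated unit's error is common to all rows and does not average out. Its contribution is measured by
\[
t_L=\sup\{|a^\top(m_1-m_1')|:a\in\cA_L,\ m,m'\in\cR^0\}.
\]
For example, let the treated unit's estimated changes be unbiased, with known standard error $\mathrm{se}_T$ after treatment and average standard error $\overline{\mathrm{se}}$ before it. Let $\cR^0$ bound the post-treatment error by $\sqrt{2/\alpha}\,\mathrm{se}_T$ and the average absolute pre-treatment error by $\sqrt{2/\alpha}\,\overline{\mathrm{se}}$. The Minkowski and Chebyshev inequalities give coverage at least $1-\alpha$, and $t_L\le2\sqrt{2/\alpha}(\mathrm{se}_T+L\,\overline{\mathrm{se}})$ in every dimension.

\subsection{Simultaneous Validity and Precision}

Write $\mu[m_1]$ for $\mu$ with its first block replaced by $m_1$.

\begin{theorem}[Simultaneous coverage and precision]\label{thm:main}
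Use Procedure~\ref{proc:F} under Assumption~\ref{ass:F}, or Procedure~\ref{proc:M} under Assumption~\ref{ass:M}.
\begin{enumerate}
\item In both cases, $\liminf_n\inf_{P\in\mathcal P_n}\PP_P\{\mu\in\cR\}\ge1-\alpha$. On this event,
\[
\Theta(\mu;L,\Omega)\subset\cC(L,\Omega)\quad\text{for every $L\ge0$ and every rule }\Omega .
\]
\item \emph{Many donors.} On the same event, for every $L$, every rule $\Omega$, and every $\tau\in\cC(L,\Omega)$, there is $m\in\cR$ such that
\[
D(\tau;\mu[m_1],L,\Omega(m))\le
\begin{cases}
8\hat\sigma_L&\text{in all cases},\\
2b(\hat\sigma_L+\hat\sigma_L^\pre)/\Lambda&\text{if $\Omega(m)$ is a dispersion set},\\
2b\,\hat\sigma_L/\Lambda&\text{if $\Omega(m)$ is a gross budget}.
\end{cases}
\]
Replacing $\mu[m_1]$ by $\mu$ increases each bound by at most $2t_L$.
\item \emph{Fixed panel.} On the same event, every $\tau\in\cC(L,\Omega)$ satisfies $D(\tau;\mu,L,\Omega(m))\le16(1+L)n^{-1/2}\log n$ for some $m\in\cR$. Now fix $P$. Suppose each $U_j$ is finite and twice continuously differentiable near $\mu$, and $g_j(\mu)^\top\Sigma g_j(\mu)>s_0^2$. Then
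\[
\sup_{m\in\cR}U_j(m)\le U_j(\hat\mu)+\{c_\alpha\omega_j+o_p(1)\}/\sqrt n ,
\]
where $\omega_j^2=\nabla U_j(\mu)^\top\Sigma\nabla U_j(\mu)$ and $c_\alpha$ is the $(1-\alpha)$-quantile of $\max_j\nabla U_j(\mu)^\top Z/\omega_j$ for $Z\sim\mathcal N(0,\Sigma)$. The probability of covering all the listed identified sets tends to exactly $1-\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}See Appendix~\ref{app:cov}.\end{proof}

Part (i) implies candidatewise coverage, with no compact reporting domain. It also lets $L$ and $\Omega$ be chosen after seeing the data, for instance from placebo indices. The identified set of the chosen specification is then still covered. Whether that specification is true is a separate matter.

Part (ii) compares $\cC$ with an oracle who knows all the donor means and is uncertain only about the treated unit. Under a dispersion rule, not knowing the donors costs a vanishing fraction of one donor standard error. If the rule has no estimated inputs, $\Omega(m)$ is simply $\Omega$.

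The smoothness in part (iii) is used for exactness only. For the polyhedral rules of Wei (2026), each $U_j$ is semialgebraic. It is therefore smooth near Lebesgue-almost every input at which it is finite (Bochnak, Coste, and Roy, 1998).

\begin{remark}[Computation]
For $\Omega_B$ it is unnecessary to search over the donor means. Put $\underline G(a,c)=\hat G(a,c)-b\hat\sigma(a)/(2\Lambda)$, with $\underline G(0,c)=(-c)_+$. Retain $\tau$ if some $m_1$ allowed by $\cR^0$ and some $a^\pm\in\cA_L$ satisfy
\[
\underline G(-a^-,\tau-m_1^\top a^-)+\underline G(a^+,m_1^\top a^+-\tau)\le B,\qquad
\underline G\big(a^+-a^-,m_1^\top(a^+-a^-)\big)\le0 .
\]
This set contains $\cC(L,\Omega_B)$, because $\underline G\le G_m$ for $m\in\cR$. When $\mu\in\cR$ it obeys the last bound of part (ii), by Lemma~\ref{lem:budget} and $G_\mu\le\underline G+b\hat\sigma/\Lambda$. The search has $3T_0-1$ variables however many donors there are. It is not convex.
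\end{remark}

\subsection{Optimality}

In the \emph{Gaussian experiment}, $\mu_1=0$ is known and the donor means are unrestricted. The data are independent $\hat\mu_k\sim\mathcal N(\mu_k,V_k)$ with known $V_k$. Also $N\to\infty$ and Assumption~\ref{ass:M}(iii) holds. The specification $(L,\Omega)$ may vary with $n$. Call possibly randomized sets $\cI_n$ \emph{valid at zero} if
\[
\limsup_n\sup_{\mu:\,0\in\Theta(\mu;L,\Omega)}\PP_\mu\{0\notin\cI_n\}\le\alpha .
\]
This asks for coverage of one candidate under one specification. Say that $\cI_n$ \emph{has no power} along a sequence of means if $\liminf_n\PP_\mu\{0\in\cI_n\}\ge1-\alpha$ along it.

\begin{theorem}[Lower bounds]\label{thm:lower}
Consider the Gaussian experiment.
\begin{enumerate}
\item Let $\Omega=\Omega_B$ with $B\sqrt{\log J}/\sigma_L\to\infty$, and let $\epsilon>0$. Any sets valid at zero have no power along some sequence with
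\[
D(0;\mu,L,\Omega_B)\ge(2\beta-\epsilon)\,\sigma_L/\sqrt{\log J}.
\]
\item Suppose in addition that $q_k=1/J$ and $V_k=V$, and put $\sigma_*=(e_T^\top V^{-1}e_T)^{-1/2}$. Any sets valid at zero have no power along some sequence with $D(0;\mu,L,\Omega_B)\ge\beta\sigma_*/(4\sqrt{\log J})$ for which all pre-treatment gaps are zero, $\Theta(\mu;L,\Omega_{B/2})\ne\varnothing$, and $|\Theta(\mu;L,\Omega_B)|\le3B$.
\item Let $q_k=1/J$, $V_k=V$, and $L=0$. There are polyhedra $\Omega$, not depending on $\mu$, such that any sets valid at zero have no power along some sequence with $\Theta(\mu;0,\Omega)\ne\varnothing$ and $D(0;\mu,0,\Omega)\ge\sigma_0/16$.
\end{enumerate}
In each part the stated properties of the sequence hold for all large $n$.
\end{theorem}

\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

At the alternatives of part (i) the identified set may be empty. Part (ii) shows that the same dependence on $J$ arises when the model is correctly specified with room to spare. Part (iii) shows that the faster rate cannot hold for all polyhedral rules.

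\begin{corollary}[Exact minimax constant]\label{cor:exact}
In the Gaussian experiment, suppose that $\log N/\log J\to1$ and that Assumption~\ref{ass:M}(iii) holds for every $\gamma>0$. For each $\epsilon>0$, Procedure~\ref{proc:M} can be tuned so that, with probability tending to one uniformly in $\mu$,
\[
\Theta(\mu;L,\Omega_B)\subset\cC(L,\Omega_B)\subset\Big\{\tau:D(\tau;\mu,L,\Omega_B)\le\frac{(2\beta+\epsilon)\sigma_L}{\sqrt{\log J}}\Big\}\quad\text{for all }L,B\ge0 .
\]
For any single $(L,B)$ with $B\sqrt{\log J}/\sigma_L\to\infty$, no sets valid at zero achieve the second inclusion with a constant below $2\beta$.
\end{corollary}

\begin{proof}
A Gaussian vector is distributed as a sum of arbitrarily many i.i.d.\ Gaussian terms, so Assumption~\ref{ass:M} holds with $\hat V_k=V_k$. Take $\cR^0=\{m:m_1=0\}$. This is a base region at every level, and $t_L=0$. Choose $\kappa,b,\vartheta$ with $2b/\sqrt\vartheta<2\beta+\epsilon$, and apply Theorems~\ref{thm:main} and~\ref{thm:lower}(i).
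\end{proof}

The same constant is attained for all dispersion sets when $\sigma_L^\pre=o(\sigma_L)$. This holds if $L=0$. It also holds if $L$ is bounded, $T_0\to\infty$, and each $V_k$ is a multiple of the identity, since $\|a(v)-a(0)\|\le2L\sqrt{T_0}/(T_0-1)$. I do not know whether the term $\sigma_L^\pre$ is needed in general.

The test of Wei (2026) was designed for a fixed panel. The next result shows that it does not reach this precision when donors are many.

\begin{proposition}[The original test with many donors]\label{prop:wei}
In the Gaussian experiment, let $L=0$, $q_k=1/J$, $V_k=\frac12\sigma_0^2I$, and $B=\sigma_0$. Fix any $M>1$ and let $\mu_k=-M\sigma_0e_T$, so that $\Theta=[(M-1)\sigma_0,(M+1)\sigma_0]$. Run Procedure 4.1 of Wei (2026), with that paper's linear lift of the budget, exact row scales, exact Gaussian draws, and any tuning sequence $\gamma_n\to\infty$. It retains $\tau=0$ with probability tending to one.
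\end{proposition}

\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

In this example $D$ equals the distance to $\Theta$. With $\cR^0=\{m:m_1=0\}$, all of $\cC$ therefore lies within $2b\sigma_0/\Lambda=o(\sigma_0)$ of $\Theta$, with probability tending to one.

\section{Application: The Gross Spillover Budget}\label{sec:app}

For the Arizona law, Wei (2026) combines a population-weighted budget with the requirement that counterfactual shares lie in $[0,1]$. After the weights are normalized, the rule $\Omega^{\mathrm{emp}}_\rho(\mu)$ is
\[
\Eq|s|\le\rho(\mu_T^1-\tau),\qquad0\le\mu^1_T-\tau\le1,\qquad0\le\mu_T^k-s_k\le1\quad(k\ge2).
\]
The last rows differ across donors, so this need not be a dispersion set. The faster rate holds nonetheless.

\begin{corollary}[Budget with outcome support]\label{cor:support}
Use Procedure~\ref{proc:M}, and suppose $\mu_T^k\in[0,1]$ for all donors. On the event $\mu\in\cR$, for all $L$, $\rho$, and $\tau\in\cC(L,\Omega^{\mathrm{emp}}_\rho)$, there is $m\in\cR$ with
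\[
D\big(\tau;\mu[m_1],L,\Omega_\rho^{\mathrm{emp}}(\mu[m_1])\big)\le b\{4\hat\sigma_L+2\hat\sigma(e_T)\}/\Lambda .
\]
\end{corollary}

\begin{proof}See Appendix~\ref{app:cov}.\end{proof}

For a constant budget, two conditions turn a bound on $D$ into a bound on length. Some diffuse weight must reproduce the treated unit's history, and the budget must have slack.

\begin{proposition}[Excess length]\label{prop:length}
Let $\Theta=\Theta(\mu;L,\Omega_B)$. Suppose a positive convex weight $w$ has zero pre-treatment gaps and satisfies $\max_k(w_k/q_k)\le\Gamma\min_k(w_k/q_k)$. Suppose also that $\Theta(\mu;L,\Omega_{B-\zeta})\ne\varnothing$ for some $\zeta>0$. Then, for every $\tau$,
\[
D(\tau;\mu,L,\Omega_B)\le\operatorname{dist}(\tau,\Theta)\le\frac{(1+\Gamma)|\Theta|}{\zeta}\,D(\tau;\mu,L,\Omega_B).
\]
\end{proposition}

\begin{proof}See Appendix~\ref{app:id}.\end{proof}

Suppose $\Gamma$ and $|\Theta|/\zeta$ are bounded. On the coverage event, $\cC$ then extends beyond $\Theta$ by $O(t_L+\hat\sigma_L/\sqrt{\log N})$. The alternatives of Theorem~\ref{thm:lower}(ii) have $\Gamma=1$ and $|\Theta|/\zeta\le6$. In that design the donor term in the excess length is thus of optimal order whenever $\sigma_L=O(\sigma_*)$, as when $L$ is bounded and $V$ is a multiple of the identity.

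\section{Conclusion}

In the model of Wei (2026), a whole sensitivity analysis can carry one coverage guarantee, without regularity conditions on the candidate systems. With many independently sampled donors and a dispersion rule, the donors' sampling errors contribute $O(\sigma_L/\sqrt{\log N})$ to the violation of a retained candidate. For gross budgets, Corollary~\ref{cor:exact} gives conditions under which $2\beta$ is the exact constant, whether coverage is simultaneous or candidatewise.

The results are asymptotic and the gain grows slowly. I make no numerical claim for a pool of 46 states. In a fixed panel, simultaneous sets will usually be wider than candidatewise ones. The original test also remains easier to compute, and I do not know whether convex programming can attain the optimal constant.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bai, Y., K. Ponomarev, A. Santos, A. M. Shaikh, M. Tabord-Meehan, and A. Torgovitsky (2026). Inference for linear systems with unknown coefficients. arXiv:2604.24904.

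Bochnak, J., M. Coste, and M.-F. Roy (1998). \emph{Real Algebraic Geometry}. Springer.

Budanova, S., and E. Mbakop (2026). Inference on linear programs via feasibility testing. arXiv:2610.25453.

Cai, T. T., and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.

Chaudhuri, S., and E. Zivot (2011). A new method of projection-based inference in GMM with weakly identified nuisance parameters. \emph{Journal of Econometrics} 164.

Chernozhukov, V., H. Hong, and E. Tamer (2007). Estimation and confidence regions for parameter sets in econometric models. \emph{Econometrica} 75.

Cox, G. F., X. Shi, and Y. Shimizu (2025). Testing inequalities linear in nuisance parameters. arXiv:2510.27633.

Goff, L., and E. Mbakop (2025). Testing the solvability of systems of linear inequalities. arXiv:2506.06776.

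Goldberg, P. W., and M. R. Jerrum (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18.

Kania, L., T. Manole, L. Wasserman, and S. Balakrishnan (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Koshevoy, G., and K. Mosler (1998). Lift zonoids, random convex hulls and the variability of random vectors. \emph{Bernoulli} 4.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.

Lubinsky, D. S. (2007). On the Bernstein constants of polynomial approximation. \emph{Constructive Approximation} 25.

Marshall, A. W., I. Olkin, and B. C. Arnold (2011). \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer.

Masten, M. A., and A. Poirier (2020). Inference on breakdown frontiers. \emph{Quantitative Economics} 11.

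Montiel Olea, J. L., and M. Plagborg-M{\o}ller (2019). Simultaneous confidence bands: Theory, implementation, and an application to SVARs. \emph{Journal of Applied Econometrics} 34.

Stefanski, L., and R. J. Carroll (1990). Deconvoluting kernel density estimators. \emph{Statistics} 21.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12.

Varga, R. S., and A. J. Carpenter (1985). On the Bernstein conjecture in approximation theory. \emph{Constructive Approximation} 1.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society} 133.

Wei, S. (2026). Learning about treatment effects in panels under unknown interference. arXiv:2608.13466.

Wyner, A. D. (1975). The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory} 21.
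\par}

\appendix
\section{Technical Proofs}

Throughout, $C$ is a finite constant that does not depend on $n$ or $P$.

\subsection{Identification}\label{app:id}

\begin{lemma}[Violation under a budget]\label{lem:budget}
Fix $\tau$, $B\ge0$, vectors $l,u\in\R^J$, and closed intervals $I_k\ni\tau$. Let $f_k(y)=(l_k-y)_++(y-u_k)_+$ and $\Phi=\sum_kq_kf_k(\tau)$. Then
\[
\min\Big\{\sum_kq_kf_k(x_k):x_k\in I_k,\ \Eq|x-\tau|\le B\Big\}=\max\Big\{\sum_kq_k\min_{I_k}f_k,\ \Phi-B\Big\}.
\]
If $I_k=\R$, then $\min_{I_k}f_k=(l_k-u_k)_+$.
\end{lemma}

\begin{proof}
Each $f_k$ is convex, with slopes $-1,0,1$ and minimum $(l_k-u_k)_+$. In particular it is $1$-Lipschitz, which gives ``$\ge$''. For the reverse, let $x_k^0$ be the minimizer of $f_k$ on $I_k$ that is nearest to $\tau$. Then $f_k$ falls at unit rate on the way from $\tau$ to $x^0_k$. So the objective at $x^t=\tau\one+t(x^0-\tau\one)$ equals $\Phi-\Eq|x^t-\tau|$ for $t\in[0,1]$. Take the largest such $t$ that respects the budget. Either $t=1$ or the budget binds, and in each case the objective equals one of the two terms on the right.
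\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Choose $x$ and $a^\pm\in\cA_L$ with $z(a^-;m)\le x\le z(a^+;m)$ and $(\tau,\tau\one-x)\in\Omega$. Put $l=z(a^-;\mu)$ and $u=z(a^+;\mu)$, and let $r^\pm=r(a^\pm)$ and $r^0=r(a^+-a^-)$. Note that $\Eq(z(a;\mu)-c)_+=G_\mu(-a,c-a^\top\mu_1)$. The same identity holds for $m$, and $m_1=\mu_1$. Taking $a=a^-$, $-a^+$, and $a^--a^+$ gives, for every $c$,
\begin{equation}\label{eq:three}
\Eq(l-c)_+\le\Eq(x-c)_++r^-,\quad\Eq(c-u)_+\le\Eq(c-x)_++r^+,\quad\Eq(l-u)_+\le r^0 .
\end{equation}
Moreover $r^\pm\le r_L$ and $r^0\le2r_L^\pre\le2r_L$.

\emph{Part (ii).} Setting $c=\tau$ in \eqref{eq:three} gives $\Phi\le\Eq|x-\tau|+2r_L\le B(\tau)+2r_L$. Apply Lemma~\ref{lem:budget} with $I_k=\R$.

\emph{Part (i).} First trim the envelopes. By continuity there are $c_1,c_2$ with $\Eq(l-c_1)_+=r^-$ and $\Eq(c_2-u)_+=r^+$. Set
\[
u'=u\vee c_2,\qquad l'=l\wedge c_1\wedge u'.
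\]
For $c\le c_1$ we have $\Eq(l\wedge c_1-c)_+=\Eq(l-c)_+-r^-$, and for $c>c_1$ the left side is zero. The symmetric statement holds for $u'$. Hence \eqref{eq:three} yields
\begin{equation}\label{eq:trim}
l'\le u',\qquad\Eq(l'-c)_+\le\Eq(x-c)_+,\qquad\Eq(c-u')_+\le\Eq(c-x)_+\quad\text{for all }c .
\end{equation}
The cost of trimming is $\Eq(u'-u)=r^+$ and $\Eq(l-l')\le r^-+\Eq(l-u)_+\le r^-+r^0$.

Next clip a constant between the envelopes, a device familiar from majorization theory. Letting $c\to-\infty$ and $c\to\infty$ in \eqref{eq:trim} gives $\Eq l'\le\Eq x\le\Eq u'$. So there is $c_0$ for which $x'=(c_0\vee l')\wedge u'$ has the same mean as $x$.

For $c\ge c_0$ we have $(x'-c)_+\le(l'-c)_+$, and so $\Eq(x'-c)_+\le\Eq(x-c)_+$. For $c\le c_0$ we have $(c-x')_+\le(c-u')_+$, and so $\Eq(c-x')_+\le\Eq(c-x)_+$. Because the means agree, this is the same inequality. Thus $x'\preceq x$, and therefore $\tau\one-x'\preceq\tau\one-x$. Hence $(\tau,\tau\one-x')\in\Omega$. Since $l'\le x'\le u'$, using $x'$ in \eqref{eq:D} gives
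\[
D\le\Eq(l-l')+\Eq(u'-u)\le r^-+r^++r^0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:length}]
If $\tau'\in\Theta$ has relative effects $x'$, then $x'+(\tau-\tau')\one$ is admissible in \eqref{eq:D}, with violation at most $|\tau-\tau'|$. This proves the first inequality.

Let $F(\tau)$ be the minimum of $\Eq|\tau-x|$ over the $x$ that satisfy \eqref{eq:rows}. Then $F$ is convex and coercive, and $\Theta=\{F\le B\}$. Take any $(a^\pm,x)$ admissible in \eqref{eq:D}, with violation $\epsilon$, and let $l=z(a^-;\mu)$ and $u=z(a^+;\mu)$. Then $\Eq(l-u)_+\le\epsilon$. Exact fit gives $w^\top(u-l)=0$, so $w^\top(u-l)_+=w^\top(l-u)_+$ and $\Eq(u-l)_+\le\Gamma\epsilon$. It follows that $\Eq|x-l|\le\epsilon+\Eq(u-l)_+\le(1+\Gamma)\epsilon$. Since $l$ itself satisfies \eqref{eq:rows}, we obtain $F(\tau)\le B+(1+\Gamma)D$.

Choose $\tau_0$ with $F(\tau_0)\le B-\zeta$. If $\tau>U=\max\Theta$, convexity gives $F(\tau)-B\ge\zeta(\tau-U)/(U-\tau_0)\ge\zeta(\tau-U)/|\Theta|$. The case $\tau<\min\Theta$ is symmetric.
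\end{proof}

\subsection{Band-Limited Approximation}

\begin{lemma}[Kernels and dual measures]\label{lem:bern}
Let $\epsilon>0$.
\begin{enumerate}
\item Some kernel has $\beta_\kappa\le\beta+\epsilon$.
\item There are probability measures $\nu_0,\nu_1$ with finite second moments whose characteristic functions agree on $[-1,1]$, and for which $\int|x|\,d(\nu_1-\nu_0)\ge2\beta-\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the space of real Schwartz functions with Fourier transform supported in $[-1,1]$. By the Paley--Wiener theorem, these are the real Schwartz functions that are entire of type at most $1$. Fix $W\in\mathcal B$ with $0\le W\le1=W(0)$. One choice is the squared Fourier transform of a smooth even density supported in $[-\frac12,\frac12]$. Put $W_\delta(x)=W(\delta x)$ for $\delta\in(0,\frac12)$.

Fix a kernel $\kappa_0$ whose transform is supported in $[-\frac12,\frac12]$, and let $g_0=|\cdot|*\kappa_0$. Since $g_0''=2\kappa_0$, the function $g_0$ is entire of type at most $\frac12$. It grows linearly and has bounded derivatives. The residual $f_0=|\cdot|-g_0$ equals $-2\int(y-|x|)_+\kappa_0(y)\,dy$, so $f_0\in C_0(\R)$.

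I claim that the sup-norm distance from $f_0$ to $\mathcal B$ is $\beta$. It is at least $\beta$, because $g_0+h$ has type at most $1$ for $h\in\mathcal B$. Conversely, let $g$ have type at most $1$ and error at most $\beta+\epsilon$. Set $g_\delta(x)=g((1-\delta)x)/(1-\delta)$. Then $h=g_\delta-g_0$ is bounded on $\R$ and has type at most $1-\delta$. By Bernstein's inequality all its derivatives are bounded, so $hW_\delta\in\mathcal B$. Also
\[
f_0-hW_\delta=(|\cdot|-g_\delta)W_\delta+f_0(1-W_\delta)
\]
has norm at most $(\beta+\epsilon)/(1-\delta)+o(1)$ as $\delta\to0$. This proves the claim.

(i) Take $h\in\mathcal B$ with $\|f_0-h\|_\infty\le\beta+\epsilon$. Since $f_0$ is even, $h$ may be taken even. Then $\kappa=\kappa_0+h''/2$ is a kernel, and $|\cdot|*\kappa=g_0+h$.

(ii) By the Hahn--Banach and Riesz theorems, there is a signed measure $\chi$ of total variation one that annihilates $\mathcal B$ and has $\int f_0\,d\chi=\beta$. The measure $\chi_\delta=W_\delta\chi$ has total variation at most one and all moments finite. For $|t|\le1-\delta$, the functions $W_\delta(x)\cos tx$ and $W_\delta(x)\sin tx$ lie in $\mathcal B$. So the Fourier transform of $\chi_\delta$ vanishes for these $t$. Also $g_0W_\delta\in\mathcal B$, which gives
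\[
\int|x|\,d\chi_\delta=\int f_0W_\delta\,d\chi\to\beta\quad\text{as }\delta\to0.
\]
The positive and negative parts of $\chi_\delta$ have equal mass, at most $\frac12$, and this mass is positive for small $\delta$. Normalize them to probability measures and push them forward by $x\mapsto(1-\delta)x$. For small $\delta$ this gives $\nu_1$ and $\nu_0$.
\end{proof}

\subsection{Coverage and Precision}\label{app:cov}

\begin{lemma}[Uniform fluctuation bound]\label{lem:ep}
Let $\xi_k$ be independent and centered, with positive definite covariances satisfying $\sigma_k(a)\le\lambda\sigma_j(a)$ for all $j,k,a$. Fix arbitrary vectors $\mu_k$, positive definite matrices $\hat V_k$, and $y\in\R$. Let $H_k(a,c)=(a^\top(\mu_k+\xi_k)-c-y\hat\sigma_k(a))_+$. For a universal constant $C$,
\[
\EE\sup_{a\ne0,\,c}\frac{|\sum_kq_k\{H_k(a,c)-\EE H_k(a,c)\}|}{\sigma(a)}\le C\lambda^2d\sqrt{\frac{\log K}N}.
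\]
\end{lemma}

\begin{proof}
Put $\theta_k=a^\top\mu_k-c-y\hat\sigma_k(a)$. Subtracting the nonrandom $(\theta_k)_+$ from $H_k$ leaves the centered sum unchanged, and
\[
H_k-(\theta_k)_+=\int_0^1a^\top\xi_k\,1\{\theta_k+t\,a^\top\xi_k>0\}\,dt .
\]
Let $Y_k=q_kV_2^{-1/2}\xi_k$, and let $\varepsilon_k$ be independent Rademacher signs. Symmetrize, and use $\sigma(a)\ge\|V_2^{1/2}a\|/\lambda$ with the Cauchy--Schwarz inequality. The left side is then at most
\[
2\lambda\int_0^1\EE\max_{S\in\mathcal S_t}\Big\|\sum_{k\in S}\varepsilon_kY_k\Big\|\,dt .
\]
Here $\mathcal S_t$ is the family of sets $\{k:\theta_k+t\,a^\top\xi_k>0\}$ obtained as $(a,c)$ varies.

Condition on $\xi$, and let $A_k=a^\top(\mu_k+t\xi_k)-c$. Whether $k$ belongs to the set is determined by the signs of $A_k$ and $A_k^2-y^2a^\top\hat V_ka$. These are $2J$ polynomials of degree at most two in $d+1$ variables. Any $M\ge p$ polynomials of degree at most two in $p$ variables have at most $(16eM/p)^p$ sign patterns in $\{-1,0,1\}^M$ (Warren, 1968; Goldberg and Jerrum, 1995, Corollary 2.1). For $M<p$ they have at most $3^p$. Hence $\log|\mathcal S_t|\le Cd\log K$.

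Let $\Upsilon^2=\sum_k\|Y_k\|^2$. Given $\xi$, each norm in the maximum has mean at most $\Upsilon$. By the bounded differences inequality it is sub-Gaussian about its mean with variance proxy $\Upsilon^2$. The conditional expected maximum is thus at most $\Upsilon(1+\sqrt{2\log|\mathcal S_t|})$. Finally, $\EE\Upsilon^2=\sum_kq_k^2\operatorname{tr}(V_2^{-1}V_k)\le\lambda^2d/N$.
\end{proof}

\begin{lemma}[Accuracy of the deconvolved transform]\label{lem:G}
Under Assumption~\ref{ass:M},
\[
\sup_{a\ne0,\,c}\frac{|\hat G(a,c)-G_\mu(a,c)|}{\hat\sigma(a)}\le\frac{\beta_\kappa+o_p(1)}{2\Lambda},\qquad
\sup_{a\ne0}\frac{\sum_kq_k|a^\top(\hat\mu_k-\mu_k)|}{\hat\sigma(a)}\le1+o_p(1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the remainder.} The Cauchy--Schwarz inequality and Plancherel's identity give
\[
\|\tilde\kappa\|_1\le C\{\|\cF\tilde\kappa\|_2+\|(\cF\tilde\kappa)'\|_2\}\le C\Lambda^{3/2}e^{\Lambda^2/2}=C\Lambda^{3/2}N^{\vartheta/2}.
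\]
The function $\psi$ is Lipschitz with constant $\|\tilde\kappa\|_1$. Dropping the $R_k$ therefore changes $\hat G(a,c)/\sigma(a)$ by $O_p(\Lambda^{3/2}N^{(\vartheta-1)/2})=o_p(1/\Lambda)$, uniformly in $(a,c)$. It changes the second supremum by $o_p(1)$. So set $R_k=0$. Condition on values of $(\hat V_k)$ that satisfy the bound in Assumption~\ref{ass:M}(ii). This leaves the law of $\xi$ unchanged.

\emph{Step 2: fluctuation.} By the definition of $\psi$,
\[
\hat G(a,c)=\int\tilde\kappa(y)\sum_kq_k\big(a^\top(\mu_k+\xi_k)-c-y\hat\sigma_k(a)\big)_+\,dy .
\]
The bound of Lemma~\ref{lem:ep} does not depend on $y$. Together with Assumption~\ref{ass:M}(iii) it gives
\[
\EE\sup_{a\neq0,\,c}\frac{|\hat G-\EE\hat G|}{\sigma(a)}\le C\Lambda^{3/2}N^{(\vartheta+\gamma-1)/2}=o(1/\Lambda).
\]

\emph{Step 3: bias under normality.} Let $Z\sim\mathcal N(0,1)$. The convolution of $\tilde\kappa$ with the normal density is $\Lambda\kappa(\Lambda\,\cdot)$. Hence $\EE\psi(\theta+Z)=\int(\theta-y/\Lambda)_+\kappa(y)\,dy$. Since $x_+=(x+|x|)/2$ and $\kappa$ is even,
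\begin{equation}\label{eq:bias}
\sup_\theta|\EE\psi(\theta+Z)-\theta_+|=\beta_\kappa/(2\Lambda).
\end{equation}

\emph{Step 4: departure from normality.} Fix $k$ and $a$, and let $Y=\sum_iY_i$ with $Y_i=a^\top\xi_{ki}/\hat\sigma_k(a)$. Then $\sum_i\EE Y_i^2=1+O(\epsilon_n)$ and $\sum_i\EE|Y_i|^3\le C\delta_n$. For $|t|\le\Lambda$,
\[
(t^2\EE Y_i^2)^{3/2}\le|t|^3\EE|Y_i|^3\le C\delta_n\Lambda^3\to0.
\]
Taylor expansion therefore gives $\log\EE e^{itY_i}=-t^2\EE Y_i^2/2+O(|t|^3\EE|Y_i|^3)$. Summing over $i$, and using $\epsilon_n\Lambda^2+\delta_n\Lambda^3\to0$, we obtain
\[
|e^{t^2/2}\EE e^{itY}-1|\le C(\epsilon_nt^2+\delta_n|t|^3),\qquad|t|\le\Lambda .
\]
Since $\psi''=\tilde\kappa$, Fourier inversion gives
\[
\psi(\theta+y)-\psi(\theta)-y\psi'(\theta)=-\frac1{2\pi}\int\cF\kappa(t/\Lambda)\,e^{t^2/2+it\theta}\,\frac{e^{ity}-1-ity}{t^2}\,dt .
\]
Take expectations with $y=Y$ and with $y=Z$, both of which are centered, and subtract:
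\[
|\EE\psi(\theta+Y)-\EE\psi(\theta+Z)|\le C\int_{-\Lambda}^\Lambda\frac{|e^{t^2/2}\EE e^{itY}-1|}{t^2}\,dt\le C(\epsilon_n\Lambda+\delta_n\Lambda^2)=o(1/\Lambda).
\]
This is uniform in $\theta$, $k$, and $a$. Apply it and \eqref{eq:bias} at $\theta=(a^\top\mu_k-c)/\hat\sigma_k(a)$, multiply by $q_k\hat\sigma_k(a)$, and sum over $k$. With Step 2 this proves the first claim.

\emph{Step 5: average error.} Write $|a^\top\xi_k|=(a^\top\xi_k)_++(-a^\top\xi_k)_+$. Apply Lemma~\ref{lem:ep} with $\mu_k=0$ and $c=y=0$, and use $\EE|a^\top\xi_k|\le\sigma_k(a)$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The inclusion in (i) is immediate from \eqref{eq:C} when $\mu\in\cR$.

\emph{Coverage with many donors.} By Lemma~\ref{lem:G} and $b>\beta_\kappa$, the true $\mu$ satisfies \eqref{eq:R} with probability tending to one. It lies in $\cR^0$ with probability at least $1-\alpha-o(1)$.

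\emph{Coverage in a fixed panel.} Take any sequence $P_n\in\mathcal P_n$. It suffices to consider subsequences along which $\Sigma(P_n)\to\Sigma$ and the nonrandom vectors $g_j(\mu(P_n))$ converge to limits $g_j$. Let
\[
X=\max_j\frac{g_j^\top Z}{\max\{s_0,(g_j^\top\Sigma g_j)^{1/2}\}},\qquad Z\sim\mathcal N(0,\Sigma).
\]
The statistic $\max_j\sqrt n\,g_j(\mu)^\top(\mu-\hat\mu)/\hat s_j(\mu)$ converges in law to $X$. The simulated law at $m=\mu$ converges weakly, in probability, to the law of $X$.

Let $c>0$ be the larger of the $(1-\alpha)$-quantiles of $X$ and $\mathcal N(0,1)$. For each $\delta>0$, weak convergence gives $\hat c(\mu)\ge c-\delta$ with probability tending to one. The ball constraint holds with probability tending to one. Hence $\liminf\PP\{\mu\in\cR\}\ge\PP\{X<c-\delta\}$. Each term of the maximum is zero or nondegenerate normal, so $X$ has no atom at $c$. Letting $\delta\downarrow0$ gives the lower bound $\PP\{X\le c\}\ge1-\alpha$.

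\emph{Part (ii).} Let $\mu,m\in\cR$ and $\tau\in\Theta(m;L,\Omega(m))$, witnessed by $(a^\pm,x)$. By \eqref{eq:R},
\[
\Eq|z(a;m)-z(a;\mu[m_1])|\le4\hat\sigma(a),\qquad|G_m(a,c)-G_{\mu[m_1]}(a,c)|\le b\hat\sigma(a)/\Lambda .
\]
Using the same witness in \eqref{eq:D} gives the bound $8\hat\sigma_L$. Proposition~\ref{prop:stab} with $r=b\hat\sigma/\Lambda$ gives the other two bounds. Replacing $m_1$ by $\mu_1$ shifts each $z(a)$, $a\in\cA_L$, by at most $t_L$. It therefore changes $D$ by at most $2t_L$.

\emph{Part (iii).} Any two points of $\cR$ are within $2n^{-1/2}\log n$ of each other, and $\|a\|_1\le2(1+L)$ on $\cA_L$. Hence $|z_k(a;m)-z_k(a;\mu)|\le8(1+L)n^{-1/2}\log n$. The witness at $m$ then gives the bound on $D$.

Now fix $P$ as stated. With probability tending to one, the ball in Procedure~\ref{proc:F} lies in a compact set on which all $U_j$ are smooth. Uniformly over $m\in\cR$, Taylor's theorem gives
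\[
U_j(m)-U_j(\hat\mu)=\nabla U_j(m)^\top(m-\hat\mu)+O\Big(\frac{\log^2n}{n}\Big)\le\frac{\|\nabla U_j(m)\|\hat s_j(m)\hat c(m)+o(1)}{\sqrt n}.
\]
The variable $\max_j\nabla U_j(\mu)^\top Z/\omega_j$ has no atoms, its support is an interval, and it dominates a standard normal variable. So $\hat c(m)\to c_\alpha$ and $\|\nabla U_j(m)\|\hat s_j(m)\to\omega_j$ in probability, uniformly on the ball. This proves the displayed bound in (iii).

Covering all the listed sets requires $U_j(\mu)\le\sup_{m\in\cR}U_j(m)$ for every $j$. By that bound and the delta method, this event has probability at most $1-\alpha+o(1)$. Part (i) supplies the matching lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:support}]
Take $m\in\cR$ and a witness $(a^\pm,x)$ for $\tau$ at $m$. Let $r=b\hat\sigma/\Lambda$, $l=z(a^-;\mu[m_1])$, and $u=z(a^+;\mu[m_1])$. The budget $B=\rho(m_T^1-\tau)$ and the treated unit's support rows are the same at $m$ and at $\mu[m_1]$. As in \eqref{eq:three}, $\Phi-B\le2r_L$ and $\Eq(l-u)_+\le2r_L$.

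The donor support rows require $x_k\in I_k=[\underline x_k,\bar x_k]$, where $\underline x_k=\tau-\mu_T^k$ and $\bar x_k=\underline x_k+1$. This interval contains $\tau$. Considering whether it meets the segment between $l_k$ and $u_k$, lies below it, or lies above it, we find
\[
\min_{I_k}f_k\le(l_k-u_k)_++(l_k-\bar x_k)_++(\underline x_k-u_k)_+ .
\]
Now $l_k-\bar x_k=(e_T-a^-)^\top\mu_k-c$ for a constant $c$ common to all donors. With $m_k$ in place of $\mu_k$, this expression is nonpositive. Hence $\Eq(l-\bar x)_+\le r(e_T-a^-)\le r_L+r(e_T)$. The same bound holds for $\Eq(\underline x-u)_+$. Apply Lemma~\ref{lem:budget}.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

\begin{lemma}[Indistinguishable priors]\label{lem:priors}
Fix $\epsilon>0$ and let $\Lambda_J^2=\log J+3\log\log J$. For large $J$ there are laws $\pi_0,\pi_1$ on $\R$, with bounded second moments, such that
\[
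\int|\theta|\,d\pi_i=O(1/\Lambda_J),\qquad\int|\theta|\,d(\pi_1-\pi_0)\ge(2\beta-\epsilon)/\Lambda_J.
\]
The total variation distance between the $J$-fold products of $\pi_0*\mathcal N(0,1)$ and $\pi_1*\mathcal N(0,1)$ tends to zero.
\end{lemma}

\begin{proof}
Take $X_i\sim\nu_i$ from Lemma~\ref{lem:bern}(ii), applied with $\epsilon/2$. Let $\pi_i$ give weight $1-1/\Lambda_J$ to the law of $X_i/\Lambda_J$ and weight $1/\Lambda_J$ to the density proportional to $(1+x^2)^{-2}$. The statements about moments follow.

Let $p_i$ be the density of $\pi_i*\mathcal N(0,1)$, and let $f=p_1-p_0$. The common component gives $1/p_0(x)\le C\Lambda_J(1+x^2)^2$. Also $\cF f(t)=(1-1/\Lambda_J)\,h(t/\Lambda_J)e^{-t^2/2}$, where $h=\cF(\nu_1-\nu_0)$. The function $h$ vanishes on $[-1,1]$, and $h,h',h''$ are bounded. By Plancherel's identity,
\[
\int\frac{f^2}{p_0}\le C\Lambda_J\int|\cF f-(\cF f)''|^2\le C\Lambda_J\int_{\Lambda_J}^\infty t^4e^{-t^2}dt\le C\Lambda_J^4e^{-\Lambda_J^2}\le\frac C{J\log J}.
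\]
The $\chi^2$ divergence between the products is $(1+\int f^2/p_0)^J-1$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each part I give two priors on $\mu$ whose marginal laws for the data are at total variation distance $o(1)$. Under the first, $0\in\Theta$ with probability tending to one. Under the second, the stated properties hold with probability tending to one. Validity makes the marginal probability of $\{0\in\cI_n\}$ at least $1-\alpha-o(1)$ under the first prior, and hence under the second. So some $\mu$ with the stated properties has $\PP_\mu\{0\in\cI_n\}\ge1-\alpha-o(1)$.

\medskip\noindent\emph{Part (i).} The convex function $v\mapsto\sigma(a(v))$ attains its maximum $\sigma_L$ at a vertex $v^*$ of the box. Let $a^*=a(v^*)$. For $k\ge5$ set
\[
\mu_k=-\theta_kh_k,\qquad h_k=V_ka^*/\sigma_k(a^*),
\]
with $\theta_k$ i.i.d.\ from $\pi_0$ or from $\pi_1$. Since $h_k^\top V_k^{-1}h_k=1$, the statistic $-h_k^\top V_k^{-1}\hat\mu_k\sim\mathcal N(\theta_k,1)$ is sufficient for $\theta_k$. Donors $2,3,4$ will have the same nonrandom means under both priors. Lemma~\ref{lem:priors} therefore gives the total variation bound.

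We have $z_k(a^*;\mu)=\sigma_k(a^*)\theta_k$ for $k\ge5$. Let $S=\sum_{k\ge5}q_k\sigma_k(a^*)|\theta_k|$, and let $S_i$ be its mean under $\pi_i$. Each $q_k\sigma_k(a^*)$ is at most $\lambda_n\sigma_L/\sqrt N=o(\sigma_L)$. Also $\operatorname{Var}S\le C\lambda_n^2\sigma_L^2/N=o(\sigma_L^2/\Lambda_J^2)$, by Assumption~\ref{ass:M}(iii). Hence
\[
S_1-S_0\ge(2\beta-\epsilon-o(1))\frac{\sigma_L}{\Lambda_J},\qquad S_0=O\Big(\frac{\sigma_L}{\Lambda_J}\Big),\qquad S=S_i+o_p\Big(\frac{\sigma_L}{\Lambda_J}\Big)\text{ under }\pi_i .
\]
Put $A=B-S_0-\epsilon\sigma_L/\Lambda_J$, which is positive for large $n$. Because $a(v)$ is affine, there is a nonrandom $H_n$ such that, with probability tending to one under both priors,
\begin{equation}\label{eq:pin}
\sum_{k\ge5}q_k|z_k(a(v);\mu)-z_k(a^*;\mu)|\le H_n\|v-v^*\|_1\quad\text{for all }v .
\end{equation}

Since $v^*$ is a vertex, $\|v-v^*\|_1$ is affine on the box. Any affine function of $v$ equals $z_k(a(v);\mu)$ for a suitable $\mu_k$. So choose $\mu_2,\mu_3,\mu_4$ such that, on the box,
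\[
q_2z_2=H_n\|v-v^*\|_1,\qquad q_3z_3=-H_n\|v-v^*\|_1,\qquad q_4z_4=A .
\]
Then $\Eq|z(a^*;\mu)|=A+S$. Under $\pi_0$ this is at most $B$ with probability tending to one. On that event, $a^\pm=a^*$ and $x=z(a^*;\mu)$ show that $0\in\Theta$.

On the event \eqref{eq:pin}, donor $2$ ensures that $\Eq(z(a;\mu))_+$ is minimized over $\cA_L$ at $a^*$. Donor $3$ does the same for $\Eq(-z(a;\mu))_+$. Thus, at $\tau=0$, $\Phi\ge A+S$ for every choice of $a^\pm$. By Lemma~\ref{lem:budget}, with probability tending to one under $\pi_1$,
\[
D(0;\mu,L,\Omega_B)\ge A+S-B\ge(2\beta-3\epsilon)\sigma_L/\Lambda_J .
\]
Since $\Lambda_J^2/\log J\to1$ and $\epsilon$ is arbitrary, part (i) follows.

\medskip\noindent\emph{Part (ii).} Give $J_0=\lfloor J/4\rfloor$ donors the means $-\sigma_*\theta_ke_T$, with $\theta_k$ drawn as before. Give the others the mean $Ae_T$. All pre-treatment gaps are zero, so $z_k$ equals $\sigma_*\theta_k$ or $-A$ for every $a\in\cA_L$. As $\sigma_*^2e_T^\top V^{-1}e_T=1$, the total variation bound holds as in part (i). The Cauchy--Schwarz inequality and $a^\top e_T=1$ give $\sigma_*\le\sigma_L$, so $\sigma_*/\Lambda_J=o(B)$.

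Let $S=\sigma_*J^{-1}\sum|\theta_k|$, with means $S_0,S_1$, and define $A$ by $(1-J_0/J)A=B-S_0-\epsilon\sigma_*/\Lambda_J$. With probability tending to one, $0\in\Theta$ under $\pi_0$, and $D(0)\ge(\beta/2-3\epsilon)\sigma_*/\Lambda_J$ under $\pi_1$. For small $\epsilon$ and large $J$ this exceeds $\beta\sigma_*/(4\sqrt{\log J})$.

Next, $A=(4/3+o(1))B$. At $\tau=-A$ the gross spillover is at most $A/4+S=(1/3+o_p(1))B$, so $-A\in\Theta(\mu;L,\Omega_{B/2})$ with probability tending to one. Every $\tau\in\Theta(\mu;L,\Omega_B)$ has $\frac34|\tau+A|\le B$, so that set has length at most $8B/3$.

\medskip\noindent\emph{Part (iii).} Here $\cA_0=\{a(0)\}$. Let $\mu_k=-\theta_kVa(0)/\sigma_0$. Then $z=\sigma_0\theta$, and the data reduce to $\mathcal N(\theta,I_J)$. The second prior is uniform on $\{\pm\frac14\}^J$. The first is uniform on a list $\theta^{(1)},\dots,\theta^{(M)}$ of points of this cube, with $M=\lceil e^{J/8}\rceil$.

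To choose the list, draw its members independently and uniformly. In one coordinate, the density of $\mathcal N(\pm\frac14,1)$ relative to the equal mixture of the two is $1\pm\tanh(X/4)$. Under the mixture, $\EE\tanh^2(X/4)\le\EE X^2/16=17/256$. The expected $\chi^2$ divergence of the first marginal law from the second is therefore at most $M^{-1}(1+17/256)^J\to0$. Fix a list for which the divergence is at most this bound.

Let $\mathcal H$ be the convex hull of the list, and define the polyhedron
\[
\Omega=\{(\tau,s):\|s+\sigma_0\theta'\|_\infty\le\tau\text{ for some }\theta'\in\mathcal H\}\ \ \text{enlarged along the common shift,}
\]
that is, add the ray $\{(t,2t\,y):t\ge0,\ \|y\|_\infty\le1\}$ of widening cubes. Explicitly,
\[
\Omega=\{(\tau,s):\|s+\sigma_0\theta'\|_\infty\le2\tau\text{ for some }\theta'\in\mathcal H\},
\]
and this last display is the definition used below. Since $s=\tau\one-\sigma_0\theta$, all sufficiently large $\tau$ are compatible, so $\Theta\neq\varnothing$. Zero is compatible at every listed point.

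Under the second prior, Hoeffding's inequality shows that
\[
\max_j\frac1J\sum_k\operatorname{sign}(\theta_k)\theta_k^{(j)}\le\frac3{16}
\]
with probability at least $1-Me^{-9J/32}\to1$. On this event, every $\theta'\in\mathcal H$ has $J^{-1}\|\theta-\theta'\|_1\ge\frac14-\frac3{16}$. Hence $D(0;\mu,0,\Omega)\ge\sigma_0/16$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wei}]
Measure outcomes in units of $\sigma_0$. Every estimated coefficient then has standard error one, $B=1$, and the estimated post-treatment contrasts are $\hat y_k=M+Z_k$ with $Z_k$ i.i.d.\ standard normal. At $\tau=0$ the sample system $\hat b-\hat A\eta\le0$ has three kinds of rows. These are the $2J$ comparison rows, the box rows that force $v^\pm=0$, and the lift $u_k\ge0$, $|x_k|\le u_k$, $J^{-1}\sum_ku_k\le1$.

In these units the test works as follows. Its statistic $\hat r$ is the least $r\ge0$ such that relaxing each comparison row by $r$ makes the system feasible. Its critical value is the conditional $(1-\alpha)$-quantile of $\max_\omega\omega^\top(\zeta_b-\zeta_A\hat\eta)$. Here $(\zeta_A,\zeta_b)$ is a fresh draw of the estimation error, and $\hat\eta$ satisfies the non-estimated rows exactly. The maximum runs over a set containing every $\omega\ge0$ that has total mass one on the comparison rows and satisfies $\hat A^\top\omega=0$ and $\hat b^\top\omega\ge\hat r-\gamma_n$. Only the coefficients on $v^\pm$ are estimated in $\hat A$, and $\hat\eta$ has $v^\pm=0$. So $\zeta_A\hat\eta=0$.

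With probability tending to one, $J^{-1}\sum_k|Z_k|\le1$. Work on this event. Taking $x_k=Z_k$ shows that $\hat r\le M$.

Choose $f>0$ with $f<\PP\{Z_k>M+1\}$, and let $S$ be any set of $\lceil fJ\rceil$ donors. Put weight $1/|S|$ on the comparison row bounding $x_k$ from below and on the row $x_k\le u_k$, for each $k\in S$. Put weight $1/|S|$ on $u_k\ge0$ for each $k\notin S$, and weight $J/|S|$ on the budget row. Cancel the coefficients on $v^\pm$ with box rows, whose offsets are zero. The resulting $\omega$ has $\hat A^\top\omega=0$ and, for large $n$,
\[
\hat b^\top\omega=\frac1{|S|}\sum_{k\in S}\hat y_k-\frac J{|S|}\ge M-\frac2f\ge\hat r-\gamma_n .
\]
The simulated maximum is therefore at least the average of the $\lceil fJ\rceil$ largest of $J$ independent standard normal variables. This exceeds $M+1$ with probability tending to one. The critical value thus eventually exceeds $\hat r$, and zero is retained.
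\end{proof}

\end{document}
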